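# Droop Conditions for the Negative Imaginary Property and Global Synchronization of Full-Order Synchronous Machine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-signal analyses of grid-connected synchronous machines usually discard either the rotor circuits or the stator transients. In this paper, we keep both, together with saliency, saturation and losses, for machines with constant field voltages and instantaneous droop on a resistive–inductive network. We prove that some droop gain makes such a system nonlinear negative imaginary from shaft torque to rotor angle if and only if its steady-state net torque is the gradient of a periodic function. For one machine, this condition only fixes the torque offset. We then construct an explicit storage function for the electromagnetic transients, valid under a $2\times2$ matrix condition. The gain it requires stays bounded as all resistances are scaled to zero, and a 5% droop provides it in an example with a standard 555 MVA generator. With a PI droop controller above this gain, every trajectory of a single machine approaches the equilibrium set, for any load and inertia. For networks of any size under such control, almost every torque setting and sufficiently small resistances, every trajectory converges to an equilibrium, and almost every trajectory converges to a stable one.

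## 1. Introduction

Energy-based methods can certify that a power system recovers from large disturbances, but they need a storage function for the model at hand. For the full Park model of a synchronous machine, the physical energy does not serve this purpose, because power flows through the machine in steady state. Fiaz et al. (2013) give the port-Hamiltonian form of this model and analyze one generator feeding a resistive load. Stegink et al. (2018) describe the difficulty of going further, and obtain energy functions on inductive networks after removing the stator transients. The global convergence results of Halanay et al. (1987) also concern reduced models.

A second line of work keeps the stator transients and simplifies the rotor. Barabanov et al. (2017) and Natarajan and Weiss (2018) prove almost global stability of one generator on an infinite bus, assuming a round rotor, constant field current and no damper windings. These are the closest global results to ours. Caliskan and Tabuada (2014) and Jiang (2026) study networks of machines with constant field current. Jiang's results are local, and he also shows that a generator exporting power cannot be shifted passive at its terminals in the network frame. For Park models, Nishino and Ishizaki (2025) establish equilibrium-independent passivity where an energy function is convex.

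Khodabakhshloo et al. (2026a) propose to view the machine as a nonlinear negative imaginary (NNI) system from torque to angle, in feedback with a PI droop controller. Their machine has constant field current. Their torque input is the terminal power divided by the speed, and their condition for the shifted system, $|i^s|^2\le 4D(R_s+R_l)/L^2$, requires unbounded damping as the resistance vanishes. They leave field dynamics as future work. Khodabakhshloo et al. (2026b) add a field winding and enforce passivity in a region by state feedback.

In this work, we determine when the full-order system is NNI from a freely chosen shaft torque to the rotor angle, and we derive global stability from the answer. We allow any number of rotor windings, saliency and saturation. The field voltages are constant, the droop acts without lag, and the network has no capacitors.

First, we give a necessary and sufficient condition for some droop gain to make the system NNI (Theorem 1). Second, we construct a storage function with an explicit droop requirement, valid under a $2\times2$ matrix condition (Theorem 2). The condition holds when all resistances are scaled down, and the requirement stays bounded although the electrical transients become arbitrarily slow (Theorem 3). Third, we prove global synchronization under sufficient droop. This is done for one machine with arbitrary resistances (Theorem 5), and for any number of machines with small resistances (Theorem 6), in both cases assuming nondegenerate equilibria. Without integral action, the network result also needs light loading. To our knowledge, these are the first such results for grid-connected machines that retain field, damper and lossy stator dynamics together.

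Section 2 collects definitions, and Section 3 derives the model. Section 4 contains the theorems and an example with standard machine data. Section 5 concludes.

## 2. Preliminaries

We identify $\mathbb C^N$ with $\mathbb R^{2N}$, so multiplication by $j$ is a skew-symmetric orthogonal matrix. Norms are Euclidean or induced by the Euclidean norm, and $|v|_M^2=v^\top Mv$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The following dissipativity property (Willems, 1972) is that of Ghallab et al. (2025), without placing an equilibrium at the origin.

**Definition 1.** A system with input $u$ and output $\delta$ is *NNI on a set of states* if there is a $C^1$ function $S\ge0$ such that $\dot S\le u^\top\dot\delta$ at all states in the set and for all $u$. It is *globally NNI* if the set is the whole state space.

**Definition 2.** An autonomous system is *globally synchronizing* if every trajectory converges to an equilibrium, and the limit is exponentially stable for Lebesgue almost every initial state.

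**Lemma 1** (Ostrowski and Schneider, 1962). *Let $P=P^\top$ and $A^\top P+PA\prec0$. Then $P$ is nonsingular and $A$ has no eigenvalue on the imaginary axis. The number of eigenvalues of $A$ in the open right half-plane equals the number of negative eigenvalues of $P$.*

## 3. Model of Synchronous Machines Connected to a Network

We consider $n$ machines in per-unit variables, with synchronous speed $1$, under the following modeling assumptions:

(i) The system is balanced and the stator windings are sinusoidally distributed. Each rotor may be salient and saturable, and carries any number of windings with constant applied voltages.

(ii) The network consists of resistors, inductors, and voltage or current sources at the synchronous frequency. After purely resistive loops are eliminated, it has $N$ independent loops, with a positive definite loop resistance matrix $R$.

(iii) The incremental inductance matrix of the loops and rotor windings is smooth, and lies between two positive multiples of the identity.

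Let $\delta\in\mathbb R^n$ be the rotor angles and $\Psi\in\mathbb C^N$ the loop fluxes, both in the synchronously rotating frame. Let $\lambda$ be the vector of rotor fluxes, and $\hat H(\Psi,\lambda,\delta)$ the Legendre transform of the magnetic co-energy with respect to the loop and rotor currents. Those currents are the flux derivatives of $\hat H$, and Faraday's law gives

$$
\dot\Psi=V-j\Psi-R\nabla_\Psi\hat H,\qquad \dot\lambda=v_f-R_r\nabla_\lambda\hat H .
$$

Write the constant source terms as $V=j\Psi_0+Rc_s$ and $v_f=R_rc_r$. Here $\Psi_0$ represents the voltage sources and $c_s$ the current sources. Define

$$
y=\Psi-\Psi_0,\quad x=(y,\lambda),\quad H=\hat H-c_s^\top y-c_r^\top\lambda,\quad \mathcal R=\operatorname{diag}(R,R_r),\quad \Omega=\operatorname{diag}(j,0).
$$

The complete model is

$$
\dot x=f(x,\delta):=-\Omega x-\mathcal R\nabla_xH(x,\delta), \tag{1}
$$

$$
\dot\delta=\nu,\qquad J\dot\nu=-D\nu-T_e+T+u,\qquad T_e=\nabla_\delta H(x,\delta). \tag{2}
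$$

The positive diagonal matrices $J$ and $D$ contain the inertias and the combined friction and droop gains. The smallest diagonal entry of $D$ is $D_0$. The constant $T$ is the shaft torque at synchronous speed, and $u$ is the torque input.

The proofs use only the following consequence of (i)–(iii), which is in force throughout. Subscripts on $H$ denote second derivatives.

**Assumption 1.** The function $H$ is smooth and $2\pi$-periodic in each angle, and $\underline\gamma I\preceq H_{xx}\preceq\bar\gamma I$ with $\underline\gamma>0$. The matrices $R$ and $R_r$ are symmetric positive definite, and $Rj=jR$.

**Remark 1.** The machine of Khodabakhshloo et al. (2026a) and Natarajan and Weiss (2018) corresponds to $n=N=1$, no variable $\lambda$, and $\hat H=|\Psi-be^{j\delta}|^2/(2L)$. A current source in parallel with a load resistor is included through its Thévenin equivalent.

A bounded open set $\mathcal K$ of fluxes is called *absorbing* if, for every $C^1$ motion $\delta(\cdot)$, every solution of (1) stays in $\mathcal K$ from some time on. Let

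$$
h=\max_\delta|\nabla_xH(0,\delta)|/\underline\gamma,\qquad \mathcal E(x)=|x|^2_{\mathcal R^{-1}}/\|\mathcal R^{-1}\|,\qquad \mathcal K_0=\{\mathcal E<(h+1)^2\}.
$$

**Lemma 2.**

*(a) For each $\delta$, the equation $f(x,\delta)=0$ has a unique solution $x^*(\delta)$. It is smooth and periodic in $\delta$, and globally exponentially stable for (1) when $\delta$ is held fixed. Moreover, $|x-x^*(\delta)|\le C|f(x,\delta)|$.*

*(b) Along (1),*

$$
\tfrac{d}{dt}\tfrac12|f|^2_{\mathcal R^{-1}}=-f^\top H_{xx}f-f^\top H_{x\delta}\nu. \tag{3}
$$

*(c) We have $\dot{\mathcal E}<0$ wherever $\mathcal E>h^2$. The set $\mathcal K_0$ is forward invariant and absorbing.*

*Proof.* The matrix $\mathcal R^{-1}\Omega$ is skew-symmetric. Hence $-\mathcal R^{-1}f=\nabla_xH+\mathcal R^{-1}\Omega x$ is strongly monotone in $x$ with modulus $\underline\gamma$. It therefore has a unique zero, which is smooth by the implicit function theorem. The rest of (a) follows from $(x-x^*)^\top\mathcal R^{-1}f\le-\underline\gamma|x-x^*|^2$.

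Differentiating (1) and using skew-symmetry gives (b). For (c), use $\mathcal E\le|x|^2$ and

$$
x^\top\mathcal R^{-1}f=-x^\top\nabla_xH\le-\underline\gamma|x|(|x|-h).\qquad∎
$$

Every absorbing set contains all the points $x^*(\delta)$. We split the electrical torque into its steady-state and transient parts:

$$
\tau(\delta)=\nabla_\delta H(x^*(\delta),\delta),\qquad \tilde T=T_e-\tau(\delta).
$$

For $n=1$, the mean of $\tau$ over a period is denoted by $\bar\tau$.

## 4. Main results

The analysis rests on bounding the negative damping that the transient torque can produce.

**Definition 3.** Let $\mathcal K$ be absorbing. A *transient storage function with shortage $d$ on $\mathcal K$* is a smooth function $W(x,\delta)\ge0$, periodic in $\delta$ and zero at $x=x^*(\delta)$, such that for some $\zeta,c>0$,

$$
\dot W\le\tilde T^\top\nu+d|\nu|^2-\zeta^{-1}|\tilde T|^2-c|f|^2
\qquad\text{for all }x\in\mathcal K\text{ and all }\delta,\nu. \tag{4}
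$$

This notion does not involve $J$, $D$ or $T$. By Lemma 2(a), $|\tilde T|\le C|f|$ on $\mathcal K$. It is therefore enough to prove (4) without the term in $\zeta$.

**Theorem 1.** *A transient storage function exists on every absorbing set. The system (1)–(2) is globally NNI from $u$ to $\delta$ for some $D$ if and only if*

$$
\tau-T=\nabla U\quad\text{for a periodic function }U. \tag{5}
$$

*For $n=1$, condition (5) means $T=\bar\tau$. If (5) holds and $d$ is a shortage on $\mathcal K$, then the system is NNI on $\{x\in\mathcal K\}$ for every $J$ whenever $D_0\ge d$. If $\mathcal K=\mathcal K_0$, it is then globally NNI.*

*Proof.* Take $W=\frac12|f|^2_{\mathcal R^{-1}}$. By (3), on $\mathcal K$,

$$
\dot W-\tilde T^\top\nu\le-\underline\gamma|f|^2+C|f||\nu|\le-\tfrac12\underline\gamma|f|^2+\tfrac{C^2}{2\underline\gamma}|\nu|^2 .
$$

This proves existence.

Suppose that (5) holds, and let $W$ be any transient storage function with shortage $d\le D_0$. The function $S=\frac12|\nu|_J^2+W+U-\min U$ is nonnegative, and

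$$
\dot S-u^\top\nu=\dot W-\tilde T^\top\nu-|\nu|_D^2 .
$$

This is nonpositive for $x\in\mathcal K$.

Now let $\mathcal K=\mathcal K_0$. Since $\dot W$ is affine in $\nu$, the maximum $\Xi(x)$ of the last expression over $(\delta,\nu)$ is finite and continuous. By Lemma 2(c), we can choose a nondecreasing $C^1$ function $\chi$ that vanishes on $[0,h^2]$ and satisfies $\chi'(\mathcal E)\min_\delta|\dot{\mathcal E}|\ge\Xi$ outside $\mathcal K_0$. Then $S+\chi(\mathcal E)$ is a global storage function.

Conversely, suppose that the system is globally NNI. Choose $u$ so that $\delta$ repeatedly traverses a given smooth closed curve on the torus, with period $1/\eta$, starting from $x=x^*(\delta)$. The flux stays in $\mathcal K_0$, so (3) gives $f=O(\eta)$ uniformly in time. Hence $\tilde T=O(\eta)$, and the supply on each lap is

$$
\int u^\top\nu\,dt=\oint(\tau-T)^\top d\delta+O(\eta).
$$

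If the line integral were negative, then for small $\eta$ the storage function would tend to $-\infty$. Reversing the curve shows that the integral is zero. This holds for all closed curves on the torus, which is (5). ∎

For $n\ge2$, transfer conductances in general violate (5), as they do in the classical swing model (Chiang, 1989). Theorem 1 shows that, given enough droop, the electromagnetic dynamics add no further obstruction.

The shortage obtained in this proof deteriorates as the rotor time constants grow, and these are thousands of per-unit time units in a large generator. We next construct a storage function that avoids this loss.

Write $i=\nabla_yH$ and $w=\dot y=-jy-Ri$. A star denotes evaluation at $x^*(\delta)$. Fix an absorbing set $\mathcal K$ and constants such that

$$
0\prec\gamma_-I\preceq H_{yy}\preceq\gamma_+I,\qquad \|H_{y\lambda}R_r^{1/2}\|\le\alpha,\qquad \|H_{y\lambda}H_{\lambda\lambda}^{-1}R_r^{-1/2}\|\le\beta,\qquad\|\partial_\delta i^*\|\le m_*
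$$

everywhere, and $\|H_{y\delta}\|\le m$ for $x\in\mathcal K$. The matrix $H_{yy}$ is the inverse subtransient inductance. For $\kappa>0$, set

$$
\hat\kappa=\sqrt{1+\kappa^2},\qquad \sigma=\kappa\frac{\gamma_++\gamma_-}{2}-\hat\kappa\frac{\gamma_+-\gamma_-}{2},\qquad r=\frac{\|R\|}{1-\gamma_+\|R\|},
$$

and define the symmetric matrix $Q$ and the vector $\ell$ by

$$
Q=\begin{bmatrix}\sigma-r\gamma_+^2&-\frac12\big(\hat\kappa\alpha+r\gamma_+(\alpha+\beta)\big)\\ *&1-r\alpha\beta\end{bmatrix},\qquad
\ell=\begin{bmatrix}\hat\kappa m+r\gamma_+(m+m_*)\\ r\beta(m+m_*)\end{bmatrix}.
$$

**Theorem 2.** *Suppose that $\gamma_+\|R\|<1$ and $Q\succ0$. Then*

$$
W=H(x,\delta)-H(x^*,\delta)-i^\top(y-y^*)+\frac\kappa2\,|w|^2_{R^{-1}} \tag{6}
$$

*is a transient storage function on $\mathcal K$ with any shortage*

$$
d>d_*:=\tfrac14\,\ell^\top Q^{-1}\ell . \tag{7}
$$

The last term of (6) is of the type used by Krasovskii and by Brayton and Moser (1964). Here it is applied to the stator alone, and is combined with a function that is an energy in the rotor variables and a co-energy in the stator variables.

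*Proof.* Put $\tilde y=y-y^*$, $\tilde i=i-i^*$ and $i_r=\nabla_\lambda H$. Let $p=|w|$, $\rho=|i_r|_{R_r}$ and $q=(p,\rho)$. The steady-state equations are $y^*=jRi^*$ and $i_r^*=0$. Consequently,

$$
\tilde y=j(w+R\tilde i). \tag{8}
$$

Let $W_0$ denote the first three terms of (6). Since $i_r^\top\dot\lambda=-\rho^2$,

$$
\begin{aligned}
\dot W_0&=\big(i^\top w-\rho^2+T_e^\top\nu\big)-\big(i^{*\top}\dot y^*+\tau^\top\nu\big)-\Big(\frac{di}{dt}\Big)^{\!\top}\tilde y-i^\top(w-\dot y^*)\\
&=\tilde T^\top\nu-\rho^2+\tilde i^\top\dot y^*-\Big(\frac{di}{dt}\Big)^{\!\top}\tilde y .
\end{aligned}
$$

From $\dot w=-jw-R\,di/dt$ we obtain $\frac{d}{dt}\frac12|w|^2_{R^{-1}}=-w^\top di/dt$. Substituting (8) and $\dot y^*=jR\,di^*/dt$ gives the identity

$$
\dot W=\tilde T^\top\nu-\rho^2-\Big(\frac{di}{dt}\Big)^{\!\top}(\kappa+j)w-\Big(\frac{di}{dt}+\frac{di^*}{dt}\Big)^{\!\top}jR\tilde i . \tag{9}
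$$

We estimate its last two terms. For $x\in\mathcal K$,

$$
\frac{di}{dt}=H_{yy}w+H_{y\lambda}\dot\lambda+H_{y\delta}\nu,\qquad |H_{y\lambda}\dot\lambda+H_{y\delta}\nu|\le\alpha\rho+m|\nu| .
$$

The matrix $H_{yy}$ differs from $\frac12(\gamma_++\gamma_-)I$ by at most $\frac12(\gamma_+-\gamma_-)$ in norm, and $|(\kappa+j)w|=\hat\kappa p$. Therefore

$$
-\Big(\frac{di}{dt}\Big)^{\!\top}(\kappa+j)w\le-\sigma p^2+\hat\kappa p(\alpha\rho+m|\nu|). \tag{10}
$$

For fixed $\delta$, strong convexity makes $(y,i_r)$ a global coordinate system. In these coordinates,

$$
\frac{\partial i}{\partial y}=H_{yy}-H_{y\lambda}H_{\lambda\lambda}^{-1}H_{\lambda y},\qquad \frac{\partial i}{\partial i_r}=H_{y\lambda}H_{\lambda\lambda}^{-1}.
$$

The first matrix lies between $0$ and $\gamma_+I$. Integration along the segment from $(y^*,0)$ to $(y,i_r)$ gives $|\tilde i|\le\gamma_+|\tilde y|+\beta\rho$. Together with (8), this yields

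$$
|R\tilde i|\le r(\gamma_+p+\beta\rho). \tag{11}
$$

The last term of (9) is thus at most

$$
r\big(\gamma_+p+\alpha\rho+(m+m_*)|\nu|\big)(\gamma_+p+\beta\rho).
$$

Adding (10), and then using $\ell^\top q\le2\sqrt{d_*}\,|q|_Q$, we find

$$
\dot W-\tilde T^\top\nu\le-|q|_Q^2+|\nu|\,\ell^\top q\le d|\nu|^2-(1-d_*/d)\,|q|_Q^2 . \tag{12}
$$

Since $|f|\le C|q|$, this proves (4).

It remains to show that $W\ge0$. When $\nu=0$, the constant $m$ is not used, so $\dot W\le0$ for all $x$. With $\delta$ held fixed, $x$ converges to $x^*(\delta)$, where $W=0$. Hence $W\ge0$ everywhere. ∎

Large machines have resistances much smaller than their reactances. We describe this regime by the *low-loss family*

$$
\mathcal R=\varepsilon\mathcal R_1,\qquad H\text{ and }\mathcal R_1\text{ fixed},\qquad\varepsilon\to0. \tag{13}
$$

The inductances, sources and steady field currents are unchanged, while the electrical time constants grow like $1/\varepsilon$. The set $\mathcal K_0$ does not depend on $\varepsilon$. With $m$ taken on $\mathcal K_0$, define

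$$
d_0=\inf_{\kappa:\ \sigma>0}\frac{(1+\kappa^2)m^2}{4\sigma}.
$$

This is finite, because $\sigma>0$ for large $\kappa$. If $\gamma_-=\gamma_+=\gamma$, then $d_0=m^2/(2\gamma)$. Let $x^0(\delta)=(0,\lambda^0(\delta))$, where $\lambda^0(\delta)$ minimizes $H(0,\cdot,\delta)$.

**Theorem 3.** *Consider the family (13).*

*(a) Every $d>d_0$ is a shortage on $\mathcal K_0$ for all sufficiently small $\varepsilon$, with $\zeta\le C/\varepsilon$.*

*(b) Let $n=N=1$, and suppose that*

$$
D<\frac{|H_{y\delta}|^2}{2\operatorname{tr}H_{yy}}\quad\text{at some point }(x^0(\delta_0),\delta_0).
$$

*Then, for all sufficiently small $\varepsilon$ and every $T$, the system is not NNI on $\{x\in\mathcal K\}$ for any absorbing set $\mathcal K$.*

*Proof.* The steady state solves $y=jR\nabla_yH$ and $\nabla_\lambda H=0$. At $\varepsilon=0$, the Jacobian of these equations is block triangular with diagonal blocks $I$ and $H_{\lambda\lambda}$. Hence $x^*$ is smooth in $(\varepsilon,\delta)$ up to $\varepsilon=0$, where it equals $x^0$. In particular, $m_*$ can be chosen independently of small $\varepsilon$.

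(a) We may take $r=O(\varepsilon)$, $\alpha=O(\varepsilon^{1/2})$ and $\beta=O(\varepsilon^{-1/2})$. Then $Q\to\operatorname{diag}(\sigma,1)$ and $\ell\to(\hat\kappa m,0)$. For suitable $\kappa$, Theorem 2 applies and $\lim d_*<d$.

Strong convexity in $\lambda$, together with (8) and (11), gives on $\mathcal K_0$

$$
|\tilde T|\le C|x-x^*|\le C(|\tilde y|+|i_r|)\le C\varepsilon^{-1/2}|q|,
$$

with constants independent of $\varepsilon$. The bound on $\zeta$ follows from (12).

(b) Suppose that the system is NNI. Impose the motion $\delta=\delta_0+\eta\cos\varpi t$ with $\varpi>0$. For small $\eta$, equation (1) has a periodic response near the exponentially stable point $x^*(\delta_0)$, depending smoothly on $\eta$. The NNI inequality gives $\oint(D\nu^2+T_e\nu)\,dt\ge0$. Its term of order $\eta^2$ yields

$$
D\varpi+\operatorname{Im}G(\iota\varpi)\ge0,\qquad G(s)=H_{\delta\delta}-H_{\delta x}\big[\mathcal R^{-1}(s+\Omega)+H_{xx}\big]^{-1}H_{x\delta}. \tag{14}
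$$

Here $\iota$ is the scalar imaginary unit, and $j$ is still a real matrix.

Let $\gamma=\frac12\operatorname{tr}H_{yy}$ at $(x^0(\delta_0),\delta_0)$. Since $N=1$, $R$ is a scalar, and we choose $\varpi=1-R\gamma$. Let $v$ be a complex unit vector in the $y$-coordinates with $jv=-\iota v$.

The matrix $\mathcal R^{-1}(\iota\varpi+\Omega)$ multiplies $v$ by $-\iota\gamma$. It preserves $v^\perp$, where its inverse is $O(\varepsilon)$. Also $\bar v^\top H_{xx}v\to\gamma$. By a Schur complement, the inverse in (14) tends to $v\bar v^\top/(\gamma-\iota\gamma)$. Since $|\bar v^\top H_{x\delta}|^2=\frac12|H_{y\delta}|^2$, we obtain

$$
\operatorname{Im}G(\iota\varpi)\to-\frac{|H_{y\delta}|^2}{4\gamma}.
$$

This contradicts (14) for small $\varepsilon$. ∎

**Remark 2.** Without subtransient saliency, the upper and lower bounds have the forms $|H_{y\delta}|^2/(2\gamma)$ and $|H_{y\delta}|^2/(4\gamma)$. The first is evaluated on the absorbing set and the second in steady state. The lower bound comes from a resonance of the stator flux, which models without stator transients do not contain.

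The constant in $d_0$ cannot be reduced in general. For the machine of Remark 1, $d_0=b^2/(2L)$. At a constant rotor speed $\omega=1+\nu\neq1$, its mean torque is $b^2R\omega/(R^2+L^2\omega^2)$. With $\omega=R/L$ and $T=\bar\tau$, the mean supply tends to $D-b^2/(2L)$ as $R\to0$.

We now close the loop with the PI droop controller considered by Khodabakhshloo et al. (2026a),

$$
u=-k_p\nu-k_iz,\qquad\dot z=\nu,\qquad k_p,k_i\ge0.
$$

The difference $z-\delta$ is constant. We fix it and absorb its contribution into $T$, and we absorb $k_p$ into $D$. The closed loop consists of (1) and

$$
\dot\delta=\nu,\qquad J\dot\nu=-D\nu-g(\delta)-\tilde T,\qquad g(\delta)=\tau(\delta)-T+k_i\delta . \tag{15}
$$

The angles lie in $\mathbb R^n$ if $k_i>0$, and on the torus if $k_i=0$. The equilibria are the points $(x^*(\delta),\delta,0)$ with $g(\delta)=0$. We write $g'$ for the Jacobian of $g$, and $K_g=\sup\|g'\|$.

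The next theorem only requires $g$ to be close to a gradient. In the scalar case, this way of correcting a potential goes back to Bakaev and Guzh; see Leonov et al. (1996).

**Theorem 4.** *Let $W$ be a transient storage function with constants $d$ and $\zeta$. Let $U$ be a smooth function, periodic if $k_i=0$, such that for some $\vartheta\ge0$,*

$$
|\nabla U-g|_{D^{-1}}\le\vartheta\,|g|_{D^{-1}}\quad\text{for all }\delta. \tag{16}
$$

*Suppose that for some $\mu>0$,*

$$
A_1:=1-\frac d{D_0}-\frac{\mu K_g\|J\|}{D_0^2}>0,\qquad A_2:=1-\frac{\mu\zeta}{4D_0}>0,\qquad(1+\mu)^2\vartheta^2<4\mu A_1A_2. \tag{17}
$$

*Then every closed-loop trajectory is bounded and approaches the equilibrium set. It converges to one equilibrium if the zeros of $g$ are isolated. If $g'$ is nonsingular at these zeros, then the system is globally synchronizing, and its stable equilibria correspond exactly to the local minima of $U$.*

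*Proof.* By Lemma 2(c), $x$ and $T_e$ are bounded along each trajectory. The mechanical equation is a damped linear system driven by $T-T_e$. Hence $\nu$ is bounded, and so is $\delta$ when $k_i>0$.

Consider

$$
\mathcal V=\tfrac12|\nu|_J^2+W+(1+\mu)U+\mu\,g^\top D^{-1}J\nu .
$$

Its derivative is

$$
\dot{\mathcal V}=-|\nu|_D^2+(\dot W-\tilde T^\top\nu)+(1+\mu)(\nabla U-g)^\top\nu-\mu|g|^2_{D^{-1}}-\mu g^\top D^{-1}\tilde T+\mu(g'\nu)^\top D^{-1}J\nu .
$$

Young's inequality gives

$$
\mu|g^\top D^{-1}\tilde T|\le\zeta^{-1}|\tilde T|^2+\frac{\mu^2\zeta}{4D_0}|g|^2_{D^{-1}}.
$$

Using (4), (16) and (17), we obtain for $x\in\mathcal K$

$$
\begin{aligned}
\dot{\mathcal V}&\le-A_1|\nu|_D^2+(1+\mu)\vartheta|\nu|_D|g|_{D^{-1}}-\mu A_2|g|^2_{D^{-1}}-c|f|^2\\
&\le-c\,(|\nu|^2+|g|^2+|f|^2).
\end{aligned} \tag{18}
$$

Every trajectory eventually has $x\in\mathcal K$. Barbalat's lemma therefore gives $(\nu,g,f)\to0$. Limit sets are connected, so isolated zeros imply convergence to one point.

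Now let $g'$ be nonsingular at an equilibrium. Let $A$ be the linearization there, and $P$ the Hessian of $\mathcal V$. The gradient of $\mathcal V$ vanishes at this point. The right-hand side of (18) is locally bounded above by a negative multiple of the squared distance to the equilibrium. Thus $A^\top P+PA\prec0$, and the equilibrium is hyperbolic by Lemma 1. There are finitely many equilibria, and the stable manifolds of the unstable ones have measure zero. The system is therefore globally synchronizing.

To identify the stable equilibria, use the coordinates $(x-x^*(\delta),\delta,\nu)$. Since $W\ge0$ vanishes when the first coordinate does, $P$ splits into a flux block and a mechanical block. The flux block is positive semidefinite and nonsingular, so it is positive definite. In the mechanical block, the Schur complement of $J$ is $\Sigma(1)$, where

$$
\Sigma(s)=(1+\mu)\nabla^2U-s\mu^2g'^\top D^{-1}JD^{-1}g' .
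$$

Condition (17) remains true if $J$ is replaced by $sJ$ with $0<s\le1$. Hence $\Sigma(s)$ is nonsingular for these $s$. Moreover, (17) forces $\vartheta<1$, so linearizing (16) shows that $\Sigma(0)$ is nonsingular. It follows that $P$ and $\nabla^2U$ have the same number of negative eigenvalues. Lemma 1 completes the proof. ∎

For one machine, the function $U$ can be written down explicitly. The next result holds for arbitrary resistances, with a shortage supplied by Theorem 1 or, where it applies, by Theorem 2.

**Theorem 5.** *Let $n=1$, and let $d$ be a shortage. Assume one of the following:*

*(a) $k_i>0$ and $D>d$, with $T$ and $J$ arbitrary;*

*(b) $k_i=0$, $T=\bar\tau$ and $D>d$, with $J$ arbitrary;*

*(c) $k_i=0$, $\min\tau<T<\max\tau$, and (17) holds for some $\mu>0$ with*

$$
\vartheta=\Big|\int_0^{2\pi}g\,d\delta\Big|\Big/\int_0^{2\pi}|g|\,d\delta .
$$

*For fixed $T$ and $J$, the last requirement in (c) is met by all sufficiently large $D$.*

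*In each case, every trajectory approaches the equilibrium set. If the zeros of $g$ are simple, then the system is globally synchronizing, and its stable equilibria are those with $g'>0$. In (a), the equilibrium is unique and globally asymptotically stable if $k_i>\max(-\tau')$. In (b) and (c), if $g$ has exactly two zeros per period and both are simple, then one equilibrium is almost globally asymptotically stable.*

*Proof.* In (a) and (b), take $U'=g$ and $\vartheta=0$. Then (17) holds for small $\mu$.

In (c), take

$$
U'=g-\vartheta_s\,g\tanh(sg),\qquad \vartheta_s=\int_0^{2\pi}g\,d\delta\Big/\int_0^{2\pi}g\tanh(sg)\,d\delta .
$$

This $U$ is smooth and periodic, satisfies (16) with constant $|\vartheta_s|$, and has $U''=g'$ at the zeros of $g$. As $s\to\infty$, $|\vartheta_s|\to\vartheta$, so (17) holds for large $s$. Since $g$ changes sign, $\vartheta<1$. With $\mu=1$, both $A_1$ and $A_2$ tend to $1$ as $D\to\infty$, which gives the assertion about large $D$.

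All the conclusions now follow from Theorem 4. ∎

For several machines, losses generally destroy the gradient structure of $g$. In the family (13), the dissipation available to compensate also vanishes. The next proof shows that the defect is of order $\varepsilon$, whereas a defect of order $\sqrt\varepsilon$ can be tolerated.

**Theorem 6.** *Consider the family (13), with any number of machines, any $J$, and $D_0>d_0$. Let either $k_i>0$ and $T_0\in\mathbb R^n$, or $k_i=0$ and $T_0=0$. Suppose that the critical points of*

$$
U_0(\delta)=\min_\lambda H(0,\lambda,\delta)-T_0^\top\delta+\tfrac12k_i|\delta|^2
$$

*are nondegenerate. For $k_i>0$, this holds for almost every $T_0$.*

*Then there are $\varepsilon_0,c_0>0$ such that the closed loop is globally synchronizing whenever $0<\varepsilon<\varepsilon_0$ and $|T-T_0|\le c_0\sqrt\varepsilon$. It has one equilibrium near each critical point of $U_0$ and no others. The stable ones correspond to the local minima of $U_0$.*

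*Proof.* The critical points are nondegenerate exactly when $T_0$ is a regular value of $\delta\mapsto\nabla_\delta H(x^0(\delta),\delta)+k_i\delta$. Sard's theorem gives the assertion about almost every $T_0$. The critical points $\delta_k$ lie in a compact set, so there are finitely many.

Put $\eta=\varepsilon+|T-T_0|$. Since $x^*$ is periodic and smooth up to $\varepsilon=0$, we have $\|g-\nabla U_0\|_{C^1}\le C\eta$. For small $\eta$, the map $g$ therefore has one nondegenerate zero $\delta_k'$ near each $\delta_k$ and no other zeros. Moreover,

$$
|g(\delta)|\ge c\min\{1,\operatorname{dist}(\delta,g^{-1}(0))\},
$$

with $c$ independent of $\eta$.

Choose fixed smooth cutoff functions $\chi_k$ with small disjoint supports, equal to $1$ near $\delta_k$, and set

$$
U(\delta)=U_0(\delta)-\sum_k\chi_k(\delta)\,\nabla U_0(\delta_k')^\top(\delta-\delta_k').
$$

Since $\nabla U_0(\delta_k')=O(\eta)$, the field $\nabla U-g$ has $C^1$ norm $O(\eta)$. It also vanishes at every zero of $g$. Thus (16) holds with $\vartheta\le C\eta$. The Hessian of $U$ at $\delta'_k$ has the same inertia as that of $U_0$ at $\delta_k$.

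Fix $d\in(d_0,D_0)$. By Theorem 3(a), $d$ is a shortage with $\zeta\le C/\varepsilon$. Take $\mu=c_1\varepsilon$, with $c_1$ small enough that $A_2\ge\frac12$. For small $\varepsilon$, we also have $A_1\ge\frac12(1-d/D_0)$. The last inequality in (17) then follows from $C\eta^2<\varepsilon$, which holds if $c_0$ and $\varepsilon_0$ are small. Theorem 4 gives the result. ∎

Finally, we check that the requirement (7) can be met by an ordinary machine with an ordinary droop setting.

**Example.** Take the unsaturated 555 MVA generator of Kundur (1994), with mutual inductances $L_{ad}=1.66$ and $L_{aq}=1.61$. Connect it to an infinite bus with $|V|=1$ through a line of inductance $0.65$ and resistance $0.007$. Let the open-circuit voltage satisfy $0\le E_{fd}\le2.4$. The winding data are:

| Winding | stator and line | $f$ | $1d$ | $1q$ | $2q$ |
|---|---|---|---|---|---|
| Leakage inductance | 0.8 | 0.165 | 0.1713 | 0.7252 | 0.125 |
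| Resistance | 0.01 | 0.0006 | 0.0284 | 0.00619 | 0.02368 |

The stator current is $i=H_{yy}(\Psi-\psi'')$. In the rotor frame, to four decimals,

$$
H_{yy}^{-1}=\operatorname{diag}(0.8800,\,0.9000),\qquad \psi''=(0.4848\lambda_f+0.4670\lambda_{1d},\ \ 0.1379\lambda_{1q}+0.8000\lambda_{2q}).
$$

The nonzero entries of $H_{y\lambda}H_{\lambda\lambda}^{-1}$ are $-1.66/2.46$ on the $d$-axis and $-1.61/2.41$ on the $q$-axis. We may take $\gamma_-=1.111$, $\gamma_+=1.137$, $\alpha=0.138$ and $\beta=27.9$.

We need flux bounds that hold for every rotor motion. The derivative of $|x|^2_{\mathcal R^{-1}}$ is $-2x^\top\nabla_xH$. It is negative when $(\Psi,\lambda)$ lies outside the ball, in the $H_{xx}$ norm, whose diameter joins $(\Psi_0,0)$ to the open-circuit flux. The radius of this ball is at most

$$
\tfrac12\sqrt{1.137+1.825\,(2.4/1.66)^2}<1.113.
$$

On this ball, each winding flux differs from its value at the center by at most the radius times the square root of its self-inductance (the larger one, for the stator). Therefore

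$$
(|y|,|\lambda_f|,|\lambda_{1d}|,|\lambda_{1q}|,|\lambda_{2q}|)\le(3.45,\,2.83,\,2.71,\,1.71,\,1.47),
$$

and $0.0006\,|x|^2_{\mathcal R^{-1}}\le9.22$ there. It follows that $\limsup|\lambda_f|\le3.04$.

Let $\bar\Psi=\limsup|\Psi|$ and $\Phi=\limsup|\psi''|$. The damper equations form a stable positive linear system driven by the two stator flux components and $\lambda_f$. Its static gains give

$$
\Phi^2\le(2.57+0.074\bar\Psi)^2+(0.627\bar\Psi)^2 .
$$

Write $H_{yy}=1.124I+\Delta$, with $\|\Delta\|\le0.013$. The stator equation becomes

$$
\dot\Psi=V-(j+1.124R)\Psi+R(H_{yy}\psi''-\Delta\Psi),
$$

and variation of constants gives $\bar\Psi\le1.012+1.024\Phi$. Combining the two inequalities bounds $\bar\Psi$ by a function of $\bar\Psi$ with slope below $0.65$, whose value at $5.9$ is below $5.9$. Hence $\bar\Psi<5.9$ and $\Phi<4.77$, so

$$
\mathcal K=\{x\in\mathcal K_0:\ |\Psi|<5.9,\ |\psi''|<4.77\}
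$$

is absorbing.

The formula $H_{y\delta}=(j\Delta-\Delta j)\Psi-jH_{yy}\psi''$ gives $m=5.58$ on $\mathcal K$. In steady state, $(L(\delta)-jR)i^*=\Psi_0-E_{fd}e^{j\delta}$, where the symmetric matrix $L(\delta)$ has eigenvalues $2.46$ and $2.41$. Differentiating this relation gives $m_*=1.03$. With $\kappa=1$,

$$
Q\approx\begin{bmatrix}1.0925&-0.2588\\-0.2588&0.9611\end{bmatrix},\qquad \ell\approx\begin{bmatrix}7.967\\1.865\end{bmatrix},\qquad d_*<18.5 .
$$

A 5% droop corresponds to $D=20>d_*$. With this droop and $T=\bar\tau$, the eighth-order model is NNI on $\{x\in\mathcal K\}$. With any integral gain $k_i>0$, the zeros of the analytic function $g$ are isolated. Theorems 4 and 5 then show that every trajectory converges to an equilibrium, for every load and every inertia.

## 5. Conclusion and Future Work

We characterized when droop can make a system of full-order synchronous machines on a resistive–inductive network NNI from shaft torque to rotor angle. The storage function (6) gives an explicit sufficient gain, which remains bounded in the low-loss limit. Under sufficient droop and nondegeneracy of the equilibria, we obtained global synchronization of a single machine with arbitrary resistances, and of networks with small resistances. With integral action, the network result applies to almost every torque setting.

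Several questions remain open. The gain (7) is sufficient, and the exact threshold for a machine with rotor windings is not determined here. The bound $\varepsilon_0$ in Theorem 6 is not explicit, and networks with large load resistances are covered only when (16) and (17) can be verified. Capacitors, voltage regulators and turbine lags lie outside the model.

## References

Barabanov, N., Schiffer, J., Ortega, R., and Efimov, D. (2017). Conditions for almost global attractivity of a synchronous generator connected to an infinite bus. *IEEE Trans. Automatic Control*, 62(10), 4905–4916.

Brayton, R.K. and Moser, J.K. (1964). A theory of nonlinear networks I. *Quarterly of Applied Mathematics*, 22, 1–33.

Caliskan, S.Y. and Tabuada, P. (2014). Compositional transient stability analysis of multimachine power networks. *IEEE Trans. Control of Network Systems*, 1(1), 4–14. Correction, 2017.

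Chiang, H.-D. (1989). Study of the existence of energy functions for power systems with losses. *IEEE Trans. Circuits and Systems*, 36(11), 1423–1429.

Fiaz, S., Zonetti, D., Ortega, R., Scherpen, J.M.A., and van der Schaft, A.J. (2013). A port-Hamiltonian approach to power network modeling and analysis. *European Journal of Control*, 19(6), 477–485.

Ghallab, A.G., Mabrok, M.A., and Petersen, I.R. (2025). Negative imaginary systems theory for nonlinear systems: A dissipativity approach. *IEEE Trans. Automatic Control*.

Halanay, A., Leonov, G.A., and Răsvan, V. (1987). From pendulum equation to an extended analysis of synchronous machines. *Rend. Sem. Mat. Univ. Politec. Torino*, 45, 91–106.

Jiang, X. (2026). Shifted dissipativity and rotor-angle feedback for orbital stability of power networks. arXiv:2604.25738.

Khodabakhshloo, M., Ratnam, E.L., and Petersen, I.R. (2026a). Negative imaginary and passivity properties of synchronous machine systems. arXiv:2605.04796.

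Khodabakhshloo, M., Ratnam, E.L., and Petersen, I.R. (2026b). Passivity control for synchronous machine systems using battery, field current and governor actuation. arXiv:2611.23603.

Kundur, P. (1994). *Power System Stability and Control*. McGraw-Hill.

Leonov, G.A., Ponomarenko, D.V., and Smirnova, V.B. (1996). *Frequency-Domain Methods for Nonlinear Analysis: Theory and Applications*. World Scientific.

Natarajan, V. and Weiss, G. (2018). Almost global asymptotic stability of a grid-connected synchronous generator. *Mathematics of Control, Signals, and Systems*, 30. arXiv:1610.04858.

Nishino, T. and Ishizaki, T. (2025). Equilibrium-independent passivity of power systems composed of Park synchronous generator models. In *Proc. American Control Conference*, 748–753.

Ostrowski, A. and Schneider, H. (1962). Some theorems on the inertia of general matrices. *J. Mathematical Analysis and Applications*, 4, 72–84.

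Stegink, T.W., De Persis, C., and van der Schaft, A.J. (2018). An energy-based analysis of reduced-order models of (networked) synchronous machines. arXiv:1809.05019.

Willems, J.C. (1972). Dissipative dynamical systems part I: General theory. *Archive for Rational Mechanics and Analysis*, 45(5), 321–351.
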